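# EXACT CODERIVATIVES OF PIECEWISE SMOOTH MAPS AND STRONGLY REGULAR EQUILIBRIA: FORMULAS, COMPLEXITY AND MULTIPLIER RULES

Claude

*Autonomous unpublished manuscript*

We compute the Mordukhovich coderivative exactly for two classes of finite-dimensional maps: all piecewise $C^1$ maps, and the solution maps of complementarity problems with $C^1$ data satisfying a local error bound. The second class includes the strongly regular problems, and no surjectivity is assumed. Each value of the coderivative is a finite union of convex polyhedra, determined by the first derivatives at the reference point and the index patterns occurring near it. For rational affine data, membership in the coderivative is $\Sigma_2^p$-complete, already for solution maps of the form $\max(0,Bx)$. Finally, the coderivative of a piecewise $C^1$ map is the intersection of Outrata's multiplier estimates over all strongly regular complementarity models of the map, although no single model need be exact.

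## INTRODUCTION

In a mathematical program with equilibrium constraints (MPEC), the equilibrium map assigns to a parameter the solutions of a complementarity problem or a variational inequality. Its coderivative governs both stationarity in the sense of Mordukhovich and Lipschitzian stability. For nonlinear complementarity problems (NCPs), Outrata [12] bounded this coderivative from above by a system with one multiplier vector. This gave the conditions now called M-stationarity.

In the strongly regular case the equilibrium map is piecewise continuously differentiable ($PC^1$). The conclusion of [12] singles out the computation of the coderivative of such maps as a difficult task, in contrast with estimating their generalized Jacobians. The closest later results known to us are the following.

(i) The upper estimate remains valid under calmness [8]. Equality holds if the parameterization is ample, which is a surjectivity condition [2, 3].

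(ii) Normal cones to finite unions of polyhedra are computed in [1] by stratification. For minima of max-type functions, [4] gives lower estimates of outer limits of subdifferentials, with equality in the piecewise affine case.

(iii) For piecewise affine functions, testing Fréchet stationarity is coNP-hard and testing Clarke stationarity is NP-hard [19].

(iv) Functions in abs-normal form [6] can be rewritten by means of complementarity constraints. The paper [7] compares M-stationarity for particular reformulations of this kind.

Our aim is to carry out the task from [12] and to determine how far its estimate is from the coderivative. There are three results.

- Section 2 gives finite exact formulas for all $PC^1$ maps and for NCPs with a local error bound. Besides first derivatives they use the index patterns occurring near the reference point. Such additional information cannot be avoided.
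- Section 3 shows that, for rational affine data, membership in the coderivative is $\Sigma_2^p$-complete. Unless NP = coNP, no multiplier rule with polynomially checkable certificates is exact, even in the strongly regular case.
- Section 4 shows that every vector outside a given value of the coderivative of a $PC^1$ map is excluded by the estimate of [12], applied to a suitable strongly regular model of that map. The model may have to depend on the vector and on the argument of the coderivative.

Section 5 draws the consequences for optimality conditions.

We write $x^i$ for the components of $x$, $x_I$ for a subvector and $x^+=\max(0,x)$. The negative polar of a cone $C$ is $C^0$, and limits of sets are understood in the sense of Painlevé–Kuratowski. A *max-min* of finitely many functions is an expression formed from them by maxima and minima. *Piecewise affine* functions are continuous and have finitely many pieces; they are *piecewise linear* if the pieces are linear.

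## 1. PROBLEM FORMULATION AND PRELIMINARIES

Let $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ be $C^1$, and let $S(x)$ be the solution set of the NCP
$$y\ge0,\qquad F(x,y)\ge0,\qquad\langle y,F(x,y)\rangle=0.\tag{1.1}$$
Then $\operatorname{Gph}S=\Phi^{-1}(\Gamma)$, where $\Phi(x,y)=(y,-F(x,y))$ and $\Gamma=\operatorname{Gph}N_{\mathbb R^m_+}$. The *partition* of a point $(x,y)\in\operatorname{Gph}S$ is the triple
$$\big(\{i\mid y^i>0\},\ \{i\mid F^i(x,y)>0\},\ \{i\mid y^i=F^i(x,y)=0\}\big).$$
We fix $(\bar x,\bar y)\in\operatorname{Gph}S$, with partition $(L,I_+,I_0)$. Derivatives without arguments are taken at this point.

For a closed set $A$, let $T_A(u)$ be the contingent cone and let
$$K_A(\bar u)=\limsup_{u\to\bar u,\ u\in A}T_A^0(u)$$
be the generalized normal cone. The coderivative of $S$ and the subdifferential of a locally Lipschitz function $\Theta$ are
$$D^*S(\bar x,\bar y)(y^*)=\{x^*\mid(x^*,-y^*)\in K_{\operatorname{Gph}S}(\bar x,\bar y)\},$$
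$$\partial^-\Theta(\bar x)=\{x^*\mid(x^*,-1)\in K_{\operatorname{epi}\Theta}(\bar x,\Theta(\bar x))\}.$$
A map is $PC^1$ near $\bar x$ if it is there a continuous selection of finitely many $C^1$ maps. We use three standard facts.

**(F1)** If $u_k\to\bar u$ in $A$, $\varepsilon_k\to0$ and $\langle v,d\rangle\le\varepsilon_k|d|$ for all $d\in T_A(u_k)$, then $v\in K_A(\bar u)$; see [11, Section 1.1].

**(F2)** For locally Lipschitz $\Theta$, the set $\partial^-\Theta(\bar x)$ consists of the limits of regular (Fréchet) subgradients at points $x_k\to\bar x$. For locally Lipschitz $G$ one has $D^*G(\bar x)(v^*)=\partial^-\langle v^*,G\rangle(\bar x)$; see [16, Chapters 8 and 9].

**(F3)** $PC^1$ maps are locally Lipschitz and directionally differentiable. A piecewise affine function is a max-min of the affine functions with which it coincides on nonempty open sets; see [17].

A piecewise linear function has only finitely many regular subdifferentials, and they are constant along open rays. Hence, for piecewise linear $\Theta$,
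$$0\in\partial^-\Theta(0)\iff\Theta\text{ has a local minimizer}.\tag{1.2}$$

The NCP is *strongly regular* at $(\bar x,\bar y)$ if its linearization in $y$ has a locally unique solution which depends in a Lipschitz way on additive perturbations [14]. Near $(\bar x,\bar y)$ the graph of $S$ is then the graph of a $PC^1$ map $\mu$, cf. [13].

By [12, Lemma 2.1], the cone $\mathcal N=K_\Gamma(\Phi(\bar x,\bar y))$ consists of the pairs $(w,z)$ such that $w_L=0$, $z_{I_+}=0$ and, for $i\in I_0$, either $w^iz^i=0$ or $w^i<0<z^i$.

**Theorem 1.1** ([12, Section 2]). Assume

(CQ) the relations $(w,z)\in\mathcal N$, $\nabla_xF^{\rm T}z=0$, $\nabla_yF^{\rm T}z=w$ imply $z=0$.

Then
$$D^*S(\bar x,\bar y)(y^*)\subset\{-\nabla_xF^{\rm T}z\mid\nabla_yF^{\rm T}z=w+y^*,\ (w,z)\in\mathcal N\}.\tag{1.3}$$
Under strong regularity, (CQ) holds even with the equation $\nabla_xF^{\rm T}z=0$ omitted.

Under strong regularity, if $f$ is $C^1$ and $\Theta(x)=f(x,\mu(x))$, then
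$$\partial^-\Theta(\bar x)=\nabla_xf+D^*S(\bar x,\bar y)(\nabla_yf).\tag{1.4}$$
Indeed, $\Theta$ differs from $\langle\nabla_xf,x\rangle+\langle\nabla_yf,\mu(x)\rangle$ by a function with zero strict derivative at $\bar x$.

## 2. EXACT FORMULAS FOR THE CODERIVATIVE

We first exchange the limit and the polar in the definition of $K_A$. Call $C$ a *limit cone* of $A$ at $\bar u$ if $C=\lim T_A(u_k)$ for some sequence $u_k\to\bar u$ in $A$. Every sequence of closed cones has a convergent subsequence [16, Theorem 4.18].

**Lemma 2.1.** $K_A(\bar u)$ is the union of the polars of the limit cones of $A$ at $\bar u$.

*Proof.* If $v_k\in T_A^0(u_k)$ and $v_k\to v$, pass to a subsequence with $T_A(u_k)\to C$. Then $v\in C^0$. Conversely, let $T_A(u_k)\to C$ and $v\in C^0$. The numbers
$$\varepsilon_k=\max\{\langle v,d\rangle\mid d\in T_A(u_k),\ |d|\le1\}$$
tend to zero, since cluster points of maximizers lie in $C$. Now apply (F1). □

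Limit cones have the advantage that they obey an exact inverse image rule.

**Proposition 2.2.** Let $\Phi$ be any $C^1$ map, $\Gamma$ any closed set and $\bar u\in A=\Phi^{-1}(\Gamma)$. Assume that, for some $\kappa$,
$$\operatorname{dist}(u,A)\le\kappa\operatorname{dist}(\Phi(u),\Gamma)\quad\text{for all }u\text{ near }\bar u.\tag{EB}$$
Then
$$K_A(\bar u)=\bigcup_C\{d\mid\nabla\Phi(\bar u)d\in C\}^0,$$
where $C$ runs over the limits of $T_\Gamma(\Phi(u_k))$ with $u_k\to\bar u$ in $A$.

*Proof.* Let $u\in A$ be near $\bar u$. Clearly $\nabla\Phi(u)T_A(u)\subset T_\Gamma(\Phi(u))$. We have
$$\operatorname{dist}(d,T_A(u))=\liminf_{t\downarrow0}t^{-1}\operatorname{dist}(u+td,A),$$
and likewise for $\Gamma$. So (EB) passes to the linearization with the same constant, as also used in [5]:
$$\operatorname{dist}(d,T_A(u))\le\kappa\operatorname{dist}\big(\nabla\Phi(u)d,T_\Gamma(\Phi(u))\big).$$
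Suppose that $T_\Gamma(\Phi(u_k))\to C$, and put $C'=\{d\mid\nabla\Phi(\bar u)d\in C\}$. The inclusion gives $\limsup T_A(u_k)\subset C'$, and the inequality gives $C'\subset\liminf T_A(u_k)$. Passing to subsequences shows that the cones $C'$ are exactly the limit cones of $A$. Lemma 2.1 completes the proof. □

For the NCP, (EB) holds under (CQ), by [16, Example 9.44], and hence under strong regularity. It also holds for every affine $F$, by [15].

Let $\Pi$ be the set of partitions attained by points of $\operatorname{Gph}S$ in every neighborhood of $(\bar x,\bar y)$.

**Theorem 2.3.** Let the NCP satisfy (EB) at $(\bar x,\bar y)$. Then $x^*\in D^*S(\bar x,\bar y)(y^*)$ if and only if there is $(\beta,\alpha,\gamma)\in\Pi$ such that, for every $\sigma\subset\gamma$, the system
$$\begin{gathered}x^*=-\nabla_xF^{\rm T}z,\qquad\nabla_yF^{\rm T}z=w+y^*,\\ w_\beta=0,\quad z_\alpha=0,\quad w_\sigma\le0,\quad z_{\gamma\setminus\sigma}\ge0\end{gathered}\tag{2.1}$$
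has a solution $(w,z)$. In particular, the graph of the coderivative is a finite union of convex polyhedral cones.

*Proof.* At a point with partition $(\beta,\alpha,\gamma)$, the cone $T_\Gamma(\Phi(x,y))$ is the union over $\sigma\subset\gamma$ of
$$C_\sigma=\{(k,-r)\mid k_{\alpha\cup(\gamma\setminus\sigma)}=0,\ r_{\beta\cup\sigma}=0,\ k_\sigma\ge0,\ r_{\gamma\setminus\sigma}\ge0\}.$$
There are finitely many partitions, so the cones $C$ in Proposition 2.2 are precisely these unions for $(\beta,\alpha,\gamma)\in\Pi$. The polar of a union is the intersection of the polars. By Farkas' lemma, the polar of $\nabla\Phi^{-1}(C_\sigma)$ is $\nabla\Phi^{\rm T}C_\sigma^0$. Finally, $(x^*,-y^*)\in\nabla\Phi^{\rm T}C_\sigma^0$ means that (2.1) is solvable. □

A general $PC^1$ map comes with no complementarity system. In its place we use the following mean value inequality.

**Lemma 2.4.** Let $\Theta$ be a continuous selection of $C^1$ functions $f_1,\dots,f_k$ near a segment $[x',x]$. Suppose each $\nabla f_i$ has oscillation at most $\varepsilon$ on the segment. Then, for some $i$,
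$$f_i(x')\le\Theta(x'),\qquad f_i(x)\ge\Theta(x)-k\varepsilon|x-x'|.$$

*Proof.* Parameterize the segment by $t\in[0,1]$. The derivative of each $f_i$ ranges in an interval of length at most $\varepsilon|x-x'|$. Put $\Delta=\Theta(x)-\Theta(x')$, fix $\eta>k\varepsilon|x-x'|$, and choose $s\in(\Delta-\eta,\Delta)$ outside these $k$ intervals.

Subtract $\Theta(x')+st$ from all the functions. Then every $f_i$ is strictly monotone, and $\Theta(0)=0<\Theta(1)<\eta$. Let $t_0$ be the last zero of $\Theta$. Some $f_i$ agrees with $\Theta$ along a sequence decreasing to $t_0$. This $f_i$ vanishes at $t_0$ and is increasing. Hence $f_i(0)\le\Theta(0)$ and $f_i(1)>0>\Theta(1)-\eta$. Let $\eta$ decrease to $k\varepsilon|x-x'|$. □

Let $G$ be a continuous selection of $C^1$ maps $G_1,\dots,G_k$ near $\bar x$. Fix $v^*$, and put $\Theta=\langle v^*,G\rangle$, $f_i=\langle v^*,G_i\rangle$ and
$$J(x,x')=\{i\mid f_i(x)=\Theta(x),\ f_i(x')\le\Theta(x')\}.$$
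The *pattern* $\mathcal J(x)$ is the family of sets which occur as $J(x,x')$ for some $x'$ in every neighborhood of $x$. Let $\mathfrak P(v^*)$ be the finite set of patterns which occur in every neighborhood of $\bar x$.

**Theorem 2.5.** For every such $G$ and every $v^*$,
$$D^*G(\bar x)(v^*)=\bigcup_{\mathcal J\in\mathfrak P(v^*)}\ \bigcap_{J\in\mathcal J}\operatorname{conv}\{\nabla G_i(\bar x)^{\rm T}v^*\mid i\in J\}.\tag{2.2}$$

*Proof.* We claim that
$$\Theta'(x;d)=\min_{J\in\mathcal J(x)}\max_{i\in J}\langle\nabla f_i(x),d\rangle.\tag{2.3}$$
Along some sequence $t\downarrow0$, the set $J(x,x+td)$ is a fixed $J\in\mathcal J(x)$. For $i\in J$ this gives $\langle\nabla f_i(x),d\rangle\le\Theta'(x;d)$, which proves "$\ge$".

Conversely, let $J=J(x,x'_\nu)$ with $x'_\nu\to x$. Apply Lemma 2.4 to $[x'_\nu,x+td]$ and pass to a subsequence in $\nu$. We obtain an index $i$, depending on $t$, with
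$$f_i(x'_\nu)\le\Theta(x'_\nu),\qquad f_i(x+td)\ge\Theta(x+td)-o(t).$$
The first inequality gives $f_i(x)\le\Theta(x)$. For small $t$ the second excludes $f_i(x)<\Theta(x)$, so $i\in J$. Letting $t\downarrow0$ proves "$\le$".

The contingent cone to $\operatorname{epi}\Theta$ at $(x,\Theta(x))$ is the epigraph of (2.3). Apart from the whole space, the limit cones of $\operatorname{epi}\Theta$ are therefore the epigraphs of
$$h_{\mathcal J}(d)=\min_{J\in\mathcal J}\max_{i\in J}\langle\nabla f_i(\bar x),d\rangle,\qquad\mathcal J\in\mathfrak P(v^*).$$
The pair $(x^*,-1)$ is polar to $\operatorname{epi}h_{\mathcal J}$ if and only if $\langle x^*,\cdot\rangle\le h_{\mathcal J}$. By separation, this says that $x^*$ lies in the intersection in (2.2). Apply Lemma 2.1 and (F2). □

## 3. THE COMPLEXITY OF THE CODERIVATIVE

Both formulas are unions of intersections. We show that this alternation is inherent in the problem.

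Recall that $\Sigma_2^p$ consists of the decision problems of the form "there is $a$ such that for all $b$, ...", with strings $a,b$ of polynomial length and a polynomial-time test. The following problem is $\Sigma_2^p$-complete [18].

**(Q)** Given $N$ clauses with three literals in variables $\xi\in\{\pm1\}^p$ and $\eta\in\{\pm1\}^q$, is there $\xi$ such that for every $\eta$ some clause is violated?

**Theorem 3.1.** For affine $F$ and rational data, deciding whether $x^*\in D^*S(\bar x,\bar y)(y^*)$ is $\Sigma_2^p$-complete. This remains true for the strongly regular problems
$$F(x,y)=y-Bx,\qquad(\bar x,\bar y)=(0,0),$$
with $B,x^*,y^*$ having polynomially bounded integer entries.

*Proof.* For affine $F$, a partition $(\beta,\alpha,\gamma)$ lies in $\Pi$ if and only if $\beta\supset L$, $\alpha\supset I_+$ and it is attained somewhere on $\operatorname{Gph}S$. For sufficiency, join such a point to $(\bar x,\bar y)$ by a segment. Both this test and the solvability of (2.1) are linear programming problems. Theorem 2.3 thus gives membership in $\Sigma_2^p$.

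For hardness, take an instance of (Q). Let
$$x=(\rho,\rho',u,u',s)\in\mathbb R^2\times\mathbb R^p\times\mathbb R^p\times\mathbb R^q,\qquad t=\rho'-\rho.$$
Associate the linear form $u'^j-u^j$ with $\xi^j$ and the form $s^j$ with $\eta^j$. Negated literals receive the opposite sign. For a clause with forms $l_1,l_2,l_3$ and $l=l_1+l_2+l_3$, put
$$\chi=\sum_{i<j}|l_i-l_j|+|l-t|+|l+3t|.$$
If each $l_i$ equals $\pm t$, then $\chi=4|t|$ when all three equal $-t$, and $\chi=8|t|$ otherwise. Define
$$g=\big(8N+p-\tfrac12\big)|t|-\sum_{\rm clauses}\chi-\sum_j|u'^j-u^j|,$$
$$W=\sum_j\big||u^j|-|\rho|\big|+\sum_j\big||u'^j|-|\rho'|\big|+\sum_j\big||s^j|-|t|\big|.$$
Let $\Theta=g+MW$, where $M$ is a polynomially bounded integer exceeding the Lipschitz constant of $g$ in the $\ell_1$-norm.

The zero set $Z$ of $W$ is the union of the two-dimensional subspaces
$$u=\rho\xi,\qquad u'=\rho'\xi',\qquad s=t\eta,\tag{3.1}$$
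over all sign vectors $\xi,\xi',\eta$. Moving the components of $u,u',s$ to the nearest admissible values joins any $x$ to $Z$ by a segment of $\ell_1$-length $W(x)$. Along this segment $W$ decreases at unit rate, so $\Theta$ decreases strictly. Therefore the local minimizers of $\Theta$ are exactly the local minimizers of $g$ on $Z$.

On a subspace (3.1) with $\xi'=\xi$ we have
$$g=\big(4\nu(\xi,\eta)-\tfrac12\big)|t|,\tag{3.2}$$
where $\nu$ is the number of violated clauses.

Suppose $\xi$ solves (Q). All points of $Z$ near $(1,1,\xi,\xi,0)$ lie on subspaces with this $\xi$ and with $\xi'=\xi$. By (3.2), that point is a local minimizer.

Conversely, let $x$ be a local minimizer of $g$ on $Z$. Homogeneity gives $g(x)=0$. Suppose $t\ne0$. On a subspace (3.1) through $x$, the function $g$ is then concave near $x$, and hence constant near $x$. This is impossible, because its partial derivative in $\rho'$ on that subspace lies almost everywhere in $\mathbb Z+\frac12$. So $t=0$ and $s=0$, and $g(x)=0$ forces $u'=u$. Consequently, for some $\xi=\xi'$, the point $x$ lies on (3.1) for every $\eta$. By (3.2) and minimality, $\xi$ solves (Q).

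Finally, $\big||a|-|r|\big|=|a+r|+|a-r|-|a|-|r|$. Hence, with polynomially bounded integer $c$ and $B$,
$$2\Theta(x)=\sum_ic^i|(Bx)^i|=\langle2c,(Bx)^+\rangle-\langle B^{\rm T}c,x\rangle.$$
For $F=y-Bx$ one has $S(x)=(Bx)^+$. By (F2) and (1.2), (Q) is solvable if and only if $B^{\rm T}c\in D^*S(0,0)(2c)$. □

**Corollary 3.1.1.** Unless NP = coNP, neither membership nor non-membership in the coderivative of $x\mapsto(Bx)^+$ at $0$ has certificates of polynomial length that can be checked in polynomial time.

*Proof.* Otherwise $\Sigma_2^p$, which contains both NP and coNP, would be contained in one of them. □

In contrast, membership in the right-hand side of (1.3) is in NP. For $S(x)=(Bx)^+$, so is membership in Clarke's subdifferential of $\langle y^*,S\rangle$ at $0$: it suffices to exhibit $n+1$ regions of linearity.

## 4. STRONGLY REGULAR MODELS

The coderivative depends only on the map, whereas (1.3) depends on the NCP describing it. We now ask how much can be gained by changing the description.

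**Definition 4.1.** A *model* of $G:\mathbb R^n\to\mathbb R^p$ at $\bar x$ consists of an NCP (1.1), strongly regular at some $(\bar x,\bar y)$, and a $C^1$ map $\varphi$ such that $G(x)=\varphi(x,\mu(x))$ near $\bar x$. The data need only be defined locally, and $m=0$ is allowed. The *estimate* of the model is
$$\Lambda(v^*)=\{\nabla_x\varphi^{\rm T}v^*-\nabla_xF^{\rm T}z\mid\nabla_yF^{\rm T}z=w+\nabla_y\varphi^{\rm T}v^*,\ (w,z)\in\mathcal N\}.\tag{4.1}$$

By (1.3) and (1.4), $D^*G(\bar x)(v^*)\subset\Lambda(v^*)$. By Theorem 1.1, $\Lambda(0)=\{0\}$. We call a model *exact* if its estimate equals the coderivative for all $v^*$.

**Proposition 4.1.** The equilibrium map $S(x)=(x^1,x^2,x^1+x^2,x^1-x^2)^+$ has no exact model at $0$.

*Proof.* The map
$$G(x)=\big(|x^1|-|x^2|,\ |x^1+x^2|-|x^1-x^2|\big)$$
is a linear function of $(x,S(x))$. By (F2) and (4.1), an exact model of $S$ would give an exact model of $G$.

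The map $G$ sends the eight sectors between the axes and the diagonals linearly onto the four quadrants, twice in cyclic order. So $G$ is open, and by (1.2) we have $0\notin D^*G(0)(v^*)$ for $v^*\ne0$. In an exact model, the system
$$\nabla_x\varphi^{\rm T}v^*=\nabla_xF^{\rm T}z,\qquad\nabla_yF^{\rm T}z=w+\nabla_y\varphi^{\rm T}v^*,\qquad(w,z)\in\mathcal N$$
would thus force $v^*=0$, and then $z=0$. This is Mordukhovich's criterion [16, Theorem 9.43] for the metric regularity of
$$(x,y)\mapsto(\varphi(x,y),F(x,y))+N_{\mathbb R^2\times\mathbb R^m_+}(x,y).$$
For $C^1$ variational inequalities over polyhedra, metric regularity implies that the inverse is locally single-valued [2]. Hence $G$ would be injective near $0$, whereas $G(x)=G(-x)$. □

Nevertheless, all models together determine the coderivative. The proof begins with a calculus of models.

**Lemma 4.2.**

(a) A $C^1$ map $G$ has a model with $\Lambda(v^*)=\{\nabla G(\bar x)^{\rm T}v^*\}$.

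(b) Models of $G_1,G_2$ at $\bar x$ give a model of $(G_1,G_2)$ with estimate $\Lambda_1(v_1^*)+\Lambda_2(v_2^*)$.

(c) Models of $G_1$ at $\bar x$ and of $G_2$ at $G_1(\bar x)$ give a model of $G_2\circ G_1$ with estimate $\Lambda_1(\Lambda_2(v^*))$.

(d) A max-min of linear forms $\langle a_j,\cdot\rangle$ has a model at $0$ with $\Lambda(t)\subset t\operatorname{conv}\{a_j\}$ for all $t\in\mathbb R$.

(e) Models of finitely many real functions with a common value at $\bar x$ give a model of their minimum with $\Lambda(1)=\bigcup_j\Lambda_j(1)$.

*Proof.* For (a) take $m=0$, and for (b) juxtapose the two NCPs. For (c) take
$$F=\big(F_1(x,y_1),\ F_2(\varphi_1(x,y_1),y_2)\big),\qquad\varphi=\varphi_2(\varphi_1(x,y_1),y_2).$$
The linearized problem is block triangular, so it is strongly regular. Write $u$ for the first argument of $F_2$ and $\varphi_2$. The second block of (4.1) is the multiplier system of the second model, and it produces
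$$u^*=\nabla_u\varphi_2^{\rm T}v^*-\nabla_uF_2^{\rm T}z_2\in\Lambda_2(v^*).$$
The remaining relations are those defining $\Lambda_1(u^*)$.

The function $x^+$ on $\mathbb R$ has the model $F=y-x$, $\varphi=y$ at $0$. Its estimate is $[0,t]$ for $t\ge0$ and $\{0,t\}$ for $t<0$. The identities
$$\max(r,s)=r+(s-r)^+,\qquad\min(r,s)=r-(r-s)^+$$
therefore give models, at points with $r=s$, whose estimates lie in $t\operatorname{conv}\{(1,0),(0,1)\}$. For the minimum, $\Lambda(1)=\{(1,0),(0,1)\}$. Now (d) and (e) follow by induction. □

The next lemma moves all nonlinearity into terms with zero derivative at the reference point.

**Lemma 4.3.** Let $\Theta$ be $PC^1$ near $0$, with $\Theta(0)=0$. Then $\Theta(x)=P(x,b(x))$ near $0$, where $P$ is piecewise linear and $b$ is a $C^1$ map with $b(0)=0$, $\nabla b(0)=0$.

*Proof.* Work on a small closed ball $X$ about $0$, of diameter at most $1$, with selection functions $f_i$ vanishing at $0$. For an index set $I$, let $A_I$ be the set of $x\in X$ with $\{i\mid f_i(x)\le\Theta(x)\}=I$. For nonempty $A_I$ put $\delta=\operatorname{dist}(\cdot,A_I)$. Lemma 2.4 gives a continuous nondecreasing function $\varepsilon$, with $\varepsilon(0)=0$, such that
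$$\Theta\le\max_{i\in I}f_i+\varepsilon(\delta)\delta\quad\text{on }X,$$
with equality on $A_I$.

By mollifying indicator functions, choose smooth $\chi_j$ with values in $[0,1]$ and $|\nabla\chi_j|\le C2^j$. We require $\chi_j=1$ where $2^{-j-1}\le\delta\le2^{-j}$, and $\chi_j=0$ unless $2^{-j-2}\le\delta\le2^{-j+1}$. Put
$$h_I=\sum_{j\ge0}2^{-j}\varepsilon(2^{-j})\chi_j.$$
As $\delta\to0$ we have $h_I=o(\delta)$ and $\nabla h_I\to0$. So $h_I$ is $C^1$ and vanishes on $A_I$. It also majorizes $\varepsilon(\delta)\delta$ on $X$. Therefore
$$\Theta=\min_I\max_{i\in I}(f_i+h_I)\quad\text{on }X.$$
Near $0$ we may drop the terms with $h_I(0)>0$. Write each remaining function $f_i+h_I$ as its linear part plus a component of $b$. □

Our plan is to write a function with $0\notin\partial^-\Theta(0)$ as a finite minimum of functions which, after a change of coordinates, decrease in one fixed direction. The changes of coordinates must have good models, and we build them as follows.

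Let $\theta$ be a max-min of affine functions $\theta_j$ with gradients $a_j$. Let $e$ satisfy $1+\langle a_j,e\rangle>0$ for all $j$. We call
$$u\mapsto u+\theta(u)e$$
a *shift*. Let $\theta^\flat$ be the same max-min of the functions $\theta_j/(1+\langle a_j,e\rangle)$. Maxima and minima commute with taking signs, so $\theta(u-se)-s$ has the sign of $\theta^\flat(u)-s$. Hence a shift is bijective, and its inverse is the shift $u\mapsto u-\theta^\flat(u)e$.

The pieces of a shift have positive determinants. Conversely, by Gaussian elimination, every affine map with positive determinant is a composition of shifts. The next lemma is a version of the familiar fact that a polygonal arc can be unknotted from a free end.

**Lemma 4.4.** Let $h$ be piecewise affine on $\mathbb R^q$ and have no local minimizers. Let $h(0)=0$ and $h'(0;d)<0$. Then there are $c>0$ and a composition of shifts $\psi$, equal to the identity near $0$, such that
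$$h(\psi(sd))\le-cs\quad\text{for all }s\ge0.$$

*Proof.* A *polygonal ray* will mean a path consisting of finitely many segments followed by a half-line.

Cover $\mathbb R^q$ by finitely many closed convex polyhedra on which $h$ is affine. Start from $0$ with a short segment in the direction $d$. The current point is not a local minimizer, so it fails to minimize $h$ on some polyhedron containing it. Continue straight to a minimizer on that polyhedron or, if there is none, along a half-line in it on which $h$ decreases. No polyhedron is chosen twice. We obtain a polygonal ray along which $h$ decreases strictly, and which is therefore simple. If $q=1$, it is straight and we take $\psi=\mathrm{id}$. Let $q\ge2$.

Call a simple polygonal ray *good* if it equals $\psi(\mathbb R_+d)$ for a composition of shifts $\psi$ which is affine near $0$. Half-lines are good. We show that every simple polygonal ray is good, adding one initial segment at a time.

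Let $Y$ be good, with initial point $p$, and put
$$D=\{y\ne p\mid[y,p]\cap Y=\{p\}\}.$$
This set is open. It is also connected: its points can be moved towards $p$ within $D$, and in a small ball about $p$ it is the complement of a radius. For small $\varepsilon>0$ and $y=\psi(-\varepsilon d)\in D$, the map $\psi(\cdot-\varepsilon d)$ shows that $[y,p]\cup Y$ is good. It remains to prove that goodness of $[y,p]\cup Y$ is locally constant in $y\in D$.

Fix $y\in D$ and an affine function $a$ with $a(p)=0$, $a(y)=1$. The function
$$\theta=\min\{a^+,\ K\operatorname{dist}_\infty(\cdot,Y)\}$$
is piecewise affine and vanishes on $Y$. On $[y,p]$, the distance to $Y$ is at least a positive multiple of the distance to $p$. So for large $K$ we have $\theta=a$ on $[y,p]$ and near $y$. For small $e$, the shift $u\mapsto u+\theta(u)e$ fixes $Y$, is affine near $y$ and maps $[y,p]$ onto $[y+e,p]$. This shift and its inverse prove local constancy.

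Thus the descent ray is good. Its map $\psi$ is linear near $0$, with a matrix $M$ of positive determinant which maps $\mathbb R_+d$ onto itself. Replace $\psi$ by $\psi\circ M^{-1}$. The function $s\mapsto h(\psi(sd))$ is strictly decreasing on $\mathbb R_+$ and has finitely many affine pieces, which gives $c$. □

Let $P$ and $b$ be as in Lemma 4.3, and put $\zeta(x)=(x,b(x))$. Identify $\mathbb R^n$ with the subspace $H=\mathbb R^n\times\{0\}$ of the domain of $P$. Let $\mathcal G$ be the group generated by those shifts of this domain for which all $\theta_j$ are linear and $e\in H$.

A triple $(\Psi,d,c)\in\mathcal G\times H\times(0,\infty)$ *serves* $x$ if, with $u=\zeta(x)$,
$$P\big(\Psi(\Psi^{-1}(u)+td)\big)\le P(u)-ct\quad\text{for all }t\ge0.$$

**Proposition 4.5.** If $0\notin\partial^-\Theta(0)$, then finitely many triples suffice to serve all points near $0$.

*Proof.* Since $0$ is not a regular subgradient at $0$, there is $d\in H$ with $P(d)=\Theta'(0;d)<0$. So the point $0$ is served.

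Suppose the assertion is false. Then there is an ultrafilter $\mathcal U$ on $\mathbb R^n$ which contains all neighborhoods of $0$ and, for each triple, the set of points it does not serve. This use of compactness resembles that of the real spectrum in [10].

We regard $u=\zeta(x)$ and all scales below as functions of $x$. Limits and the symbols $O,o$ refer to $\mathcal U$, and "a.a." means "for all $x$ in some member of $\mathcal U$". A function of $x$ with finitely many values is a.a. constant. We shall choose a triple whose descent persists over the largest possible scale, and then improve it.

*Step 1: blow-ups have no local minimizers.* Let $\tau=\tau(x)>0$ tend to $0$, let $\Psi\in\mathcal G$ satisfy $\Psi(u)=u$ a.a., and put $Q=P\circ\Psi$. Define
$$\hat Q(\xi)=\lim\tau^{-1}\big(Q(u+\tau\xi)-Q(u)\big),\qquad\xi\in H.$$
The quotients have a common Lipschitz constant, so the convergence is uniform on bounded sets.

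First let $\Psi=\mathrm{id}$. Since $b(x+\tau\xi)-b(x)=o(\tau)$, the function $\hat P$ is also the limit of $\tau^{-1}(\Theta(x+\tau\xi)-\Theta(x))$. Suppose $\xi_0$ is a local minimizer of $\hat P$. Add $|\xi-\xi_0|^2$ to these quotients and minimize over a small ball about $\xi_0$. The minimizers $\xi(x)$ tend to $\xi_0$, and $-2(\xi(x)-\xi_0)$ is a.a. a regular subgradient of $\Theta$ at $x+\tau\xi(x)$. This gives $0\in\partial^-\Theta(0)$, a contradiction.

For general $\Psi$, the maps $\xi\mapsto\tau^{-1}(\Psi(u+\tau\xi)-u)$ are uniformly bi-Lipschitz bijections of $H$ fixing $0$. They and their inverses converge, so their limit $\hat\Psi$ is a homeomorphism. Hence $\hat Q=\hat P\circ\hat\Psi$ has no local minimizers either.

*Step 2: an extremal triple.* Call $(\Psi,d,c)$ *admissible* if, a.a., $\Psi(u)=u$ and its *reach*
$$\tau=\inf\{t\ge0\mid Q(u+td)>Q(u)-ct\}$$
is positive, where $Q=P\circ\Psi$.

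Admissible triples exist. Indeed, $P'(u;\cdot)$ is a.a. one fixed function. Choose a positive scale, at most $|x|$, so small that the quotient for $P$ in Step 1 equals this function on the unit ball. Step 1 then gives $d\in H$ with $P'(u;d)<0$ a.a., and we take $\Psi=\mathrm{id}$, $c=-P'(u;d)$.

The reach of an admissible triple is a.a. finite, because $x$ is not served. Let $q_0$ be a linear piece of $Q$ with $Q(u)=q_0(u)$. Let $q_1$ be a piece giving $Q(u+td)$ just to the right of $t=\tau$. Both can be taken fixed a.a. Then $q_1(d)+c>0$ and
$$\tau=\lambda(u),\qquad\lambda=\frac{q_0-q_1}{q_1(d)+c}.$$
In particular $\tau\to0$.

Let $V$ be the space of linear forms $\ell$ with $\ell(u)=O(\tau)$. Fix an admissible triple for which $\dim V$ is maximal. It suffices to find an admissible triple whose reach $\tau'$ satisfies $\tau'/\tau\to\infty$. Its space would contain $V$ and also the form representing $\tau'$, which is not in $V$.

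*Step 3: the structure at the scale $\tau$.* For $\ell\in V$ define the affine function
$$\hat\ell(\xi)=\lim\ell(u)/\tau+\ell(\xi),\qquad\xi\in H.$$
These functions form a vector space $\mathcal A$. Let $H_1\subset H$ be the space of their gradients, and let $H_0$ be its orthogonal complement in $H$.

For bounded $\xi$ we have $(Q-q_0)(u+\tau\xi)=O(\tau)$. So a.a. only pieces of $Q-q_0$ lying in $V$ are selected there. Consequently $\hat Q-q_0$ is a continuous selection of finitely many functions from $\mathcal A$. In particular,
$$\hat Q(\xi+e)=\hat Q(\xi)+q_0(e)\quad\text{for }e\in H_0.\tag{4.2}$$
For $\xi$ in a sufficiently small fixed ball, only pieces with $\hat\ell(0)=0$ are selected. This gives:

$(*)$ If $e\in H$ is annihilated by every $\ell\in V$ with $\hat\ell(0)=0$, then for some $\delta>0$, a.a., $Q(u+te)=Q(u)+tq_0(e)$ whenever $|t|\le\delta\tau$.

The definition of the reach also gives
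$$\hat Q(sd)\le-cs\quad\text{for }0\le s\le1.\tag{4.3}$$

*Step 4: straightening a descent path.* We find $d'\in H$, numbers $c',\delta'>0$ and a composition $\psi$ of shifts of $H$, with all $\theta_j\in\mathcal A$, such that

1. $\psi$ is the identity near $0$;
2. $\hat Q(\psi(sd'))\le-c's$ for all $s\ge0$;
3. a.a., $Q(u+td')\le Q(u)-c't$ for $0\le t\le\delta'\tau$.

In each case below, property 3 follows either from $d'=d$ or from $(*)$.

If $q_0$ does not vanish on $H_0$, take $d'\in H_0$ with $q_0(d')<0$ and $\psi=\mathrm{id}$, and use (4.2). From now on we may therefore assume that $\hat Q$ is constant along $H_0$. Let $d_1$ be the projection of $d$ onto $H_1$.

Suppose $1\in\mathcal A$. Then $\mathcal A$ contains all affine functions with gradients in $H_1$. Apply Lemma 4.4 to $\hat Q|_{H_1}$ and $d_1$, extend the functions $\theta$ constantly along $H_0$, and take $d'=d$.

Suppose $1\notin\mathcal A$. A member of $\mathcal A$ is then determined by its gradient, so
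$$\mathcal A=\{\langle a,\cdot-p\rangle\mid a\in H_1\}$$
for some $p\in H_1$. Here $p\ne0$, since $\hat\lambda(0)=1$. The function $h(\xi)=\hat Q(p+\xi)-\hat Q(p)$ is a continuous selection of linear forms, and hence positively homogeneous. It follows that $\hat Q(sp)=s\hat Q(p)$ for $s\le1$. Moreover, $(*)$ applies to $e=p$, and so $q_0(p)=\hat Q(p)$. There are three possibilities.

- If $\hat Q(p)>0$, take $d'=-p$ and $\psi=\mathrm{id}$.

- If $\hat Q(p)<0$, take $d'=p$. By Step 1 there is $v\in H_1$ with $h(v)<0$. Since $h(-p)>0$, the vector $v$ is not a negative multiple of $p$. Choose $a\in H_1$ with $\langle a,p\rangle=1$ and $\langle a,v\rangle>0$, and put
$$\psi(\xi)=\xi+\langle a,\xi-p\rangle^+(v-p).$$
Then $\hat Q(\psi(sp))$ equals $s\hat Q(p)$ for $s\le1$, and $\hat Q(p)+(s-1)h(v)$ for $s\ge1$.

- If $\hat Q(p)=0$, take $d'=d$. By (4.3), $d_1$ and $p$ are linearly independent. Choose $a\in H_1$ with $\langle a,d\rangle=1$ and $\langle a,p\rangle=\frac12$, and put
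$$\psi(\xi)=\xi-\langle a,\xi-p\rangle^+p.$$
For $s\le\frac12$ we have $\psi(sd)=sd$. For $s\ge\frac12$, homogeneity of $h$ and (4.3) give
$$\hat Q(\psi(sd))=\big(s+\tfrac12\big)\,\hat Q\Big(\frac{s}{s+1/2}\,d\Big)\le-cs.$$

*Step 5: lifting $\psi$ to $\mathcal G$.* Choose a subspace $V_1\subset V$ which $\ell\mapsto\hat\ell$ maps isomorphically onto $\mathcal A$. In every shift making up $\psi$, replace each $\hat\ell$ by the corresponding $\ell\in V_1$. The slopes along $H$ are unchanged, so this defines $\tilde\psi\in\mathcal G$.

Consider the linear equations for $(k,r)\in H\times\mathbb R$:
$$\ell(k)+r\hat\ell(0)=\tau\hat\ell(0)-\ell(u),\qquad\ell\in V_1.$$
For $\ell$ in a basis of $V_1$ the left-hand sides are linearly independent, and the right-hand sides are $o(\tau)$. So there is a solution $(k,r)=o(\tau)$. With $u^\circ=u+k$ and $\tau^\circ=\tau-r$, we get $\ell(u^\circ+\tau^\circ\xi)=\tau^\circ\hat\ell(\xi)$ for $\ell\in V_1$. Therefore, a.a.,
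$$\tilde\psi(u^\circ+\tau^\circ\xi)=u^\circ+\tau^\circ\psi(\xi)\quad\text{for all }\xi\in H.$$
It follows that $\tilde\psi$ a.a. fixes $u+\tau\xi$ for all $\xi$ in a small fixed ball. It also follows that $\tau^{-1}(\tilde\psi(u+\tau\xi)-u)\to\psi(\xi)$ uniformly on bounded sets.

For each fixed $C$ we now have, a.a.,
$$Q(\tilde\psi(u+td'))\le Q(u)-\tfrac12c't\quad\text{for }0\le t\le C\tau.$$
For $t$ up to a small fixed multiple of $\tau$ this is property 3. On the rest of the interval it follows from property 2 and uniform convergence. Thus $(\Psi\circ\tilde\psi,d',c'/2)$ is admissible, and its reach satisfies $\tau'/\tau\to\infty$. This contradicts the choice in Step 2. □

**Theorem 4.6.** Let $G$ be $PC^1$ near $\bar x$. Then, for every $v^*$,
$$D^*G(\bar x)(v^*)=\bigcap\Lambda(v^*),$$
where the intersection is taken over all models of $G$ at $\bar x$.

*Proof.* Models exist by Lemmas 4.2 and 4.3, and "$\subset$" has been noted above. We may assume $\bar x=0$ and $G(0)=0$.

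First let $\Theta$ be a real $PC^1$ function with $\Theta(0)=0$ and $0\notin\partial^-\Theta(0)$. Take the triples from Proposition 4.5, discarding those which serve no point. For each of them put $Q=P\circ\Psi$ and
$$g(u)=\sup_{t\ge0}\big(Q(u+td)+ct\big).$$
This function is finite at one point, hence finite and Lipschitz everywhere. The supremum is attained at $t=0$ or where two pieces with different slopes cross. So $g$ is a continuous selection of finitely many linear forms. Since $g(u+sd)\le g(u)-cs$ for $s\ge0$, (F3) and Lemma 4.2(d) give a model of $g$ in which every $u^*\in\Lambda(1)$ satisfies $\langle u^*,d\rangle\le-c$. In particular, no such $u^*$ is orthogonal to $H$.

By Lemma 4.2, each shift generating $\mathcal G$ has a model whose estimate at $u^*$ consists of vectors
$$u^*+\langle u^*,e\rangle a,\qquad 1+\langle a,e\rangle>0.$$
If $u^*$ is not orthogonal to $H$, neither is such a vector: it either equals $u^*$ or has a nonzero product with $e\in H$. The range of $\nabla\zeta(0)$ is $H$. By Lemma 4.2(c), the function $R=g\circ\Psi^{-1}\circ\zeta$ therefore has a model with $0\notin\Lambda(1)$.

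Now $R\ge\Theta$ near $0$, with equality at the points served by the triple. So $\Theta$ is the minimum of these finitely many functions near $0$. They all vanish at $0$, and Lemma 4.2(e) gives a model of $\Theta$ with $0\notin\Lambda(1)$.

Finally, let $x^*\notin D^*G(0)(v^*)$. If $v^*=0$, every model excludes $x^*$. Otherwise apply the preceding argument to $\langle v^*,G\rangle-\langle x^*,\cdot\rangle$. This yields a model of $\langle v^*,G\rangle$ with $x^*\notin\Lambda_1(1)$. Choose a nonsingular matrix $M$ with first row $v^{*\rm T}$. Combine this model with arbitrary models of the other components of $MG$, and compose with $M^{-1}$. The resulting model of $G$ has $\Lambda(v^*)=\Lambda_1(1)$. □

## 5. OPTIMALITY CONDITIONS

Consider the MPEC
$$\text{minimize }f(x,y)\quad\text{subject to }y\in S(x),\ x\in\omega,\tag{5.1}$$
where $f$ is $C^1$ and $\omega$ is closed. Let the NCP be strongly regular at a feasible point $(\bar x,\bar y)$, and put $\Theta(x)=f(x,\mu(x))$. A local solution satisfies
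$$0\in\partial^-\Theta(\bar x)+K_\omega(\bar x).\tag{5.2}$$
The conditions of [12] arise from (5.2) by inserting the estimate (1.3). We can now describe (5.2) itself.

**Theorem 5.1.** Under these assumptions the following statements hold.

(a) Relation (5.2) holds if and only if there are $x^*\in-\nabla_xf-K_\omega(\bar x)$ and $(\beta,\alpha,\gamma)\in\Pi$ such that (2.1), with $y^*=\nabla_yf$, is solvable for every $\sigma\subset\gamma$.

(b) If $\bar x\in\operatorname{int}\omega$, then (5.2) holds if and only if the M-stationarity condition $0\in\Lambda(1)$ holds in every model of $\Theta$ at $\bar x$.

*Proof.* Part (a) follows from (1.4) and Theorem 2.3. Part (b) is Theorem 4.6 applied to the $PC^1$ function $\Theta$. □

For the partition $(L,I_+,I_0)$, the systems (2.1) correspond to the branchwise multiplier conditions of Luo, Pang and Ralph [9]. Relation (5.2) is less selective because it also admits the partitions of nearby points.

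**Example 5.1.** Let $n=m=2$, $(\bar x,\bar y)=(0,0)$ and
$$F(x,y)=\big(y^1-x^1,\ y^2-x^1-r(x^2)\big),\qquad r(0)=r'(0)=0.$$
For $y^*=(1,-1)$, the multipliers in (1.3) are $z^1\in[0,1]$ and $z^2\in\{0,-1\}$. The estimate is thus $[-1,1]\times\{0\}$ for every $r$. On the other hand,
$$\langle y^*,S(x)\rangle=(x^1)^+-(x^1+r(x^2))^+,$$
and the coderivative is as follows.

| $r(t)$ | $D^*S(0,0)(y^*)$ |
|---|---|
| $0$ | $\{(0,0)\}$ |
| $t^2$ | $[-1,0]\times\{0\}$ |
| $t^3$ | $[-1,1]\times\{0\}$ |

The three problems have the same first derivatives at the origin. So no exact formula can rely on these derivatives alone. For $r(t)=t^2$, $\omega=\mathbb R^2$ and $f=y^1-y^2-\frac12x^1$, the origin satisfies the conditions of [12] but is rejected by Theorem 5.1.

## 6. CONCLUSION

For $PC^1$ maps, and for NCPs with a local error bound, the coderivative is given by first derivatives and finitely many index patterns. The loss in the estimate (1.3) cannot always be removed by a single strongly regular reformulation. Unless NP = coNP, it cannot be removed by any polynomially checkable multiplier rule. For $PC^1$ maps, however, each superfluous vector is removed by some strongly regular reformulation.

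For nonlinear data, finding the set $\Pi$ is a separate local feasibility problem, which we have not treated. The proof of Theorem 4.6 is nonconstructive, and we do not know whether finitely many models always suffice in it.
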